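# A Short Convergence Proof for Directed Spanning Tree Adaptive Control of Time-Varying Formations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yue, Baldi, Cao, Li and De Schutter showed that identical linear agents on a digraph reach a time-varying formation when the coupling weights of a directed spanning tree are adapted, provided that a feasibility condition and a linear matrix inequality hold. This paper gives a short, self-contained proof of their theorem, with the same controller and hypotheses. The key fact is that, although an individual weight may decrease, one fixed combination of the weights never does. Its coefficients are read off from the sizes of the subtrees. This yields a Lyapunov function in closed form, and no reduced Laplacian, Schur complement induction or invariance principle is needed. Their formation tracking theorem follows as a special case, under its original hypotheses. The proof also shows that the adaptive weights converge.

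**Index Terms**—Adaptive control, directed spanning trees, formation control, Lyapunov functions.

## I. Introduction

Consensus-based controllers for time-varying formation (TVF) [2] and time-varying formation tracking (TVFT) [3] are usually tuned with spectral data of the communication graph, which a single agent does not have. Adaptive coupling gains remove this requirement. They have been placed on the edges of undirected graphs [4], [5] and on the nodes of leader-follower digraphs [6].

Another option for digraphs is to adapt only the edges of a directed spanning tree (DST). This method was developed for synchronization and consensus in [7]–[9], extended to TVF and TVFT in [1], and later applied to distributed optimization, e.g., in [10]. The convergence proof in [1] has three main parts. First, the Laplacian is transferred to the tree edges through a matrix identity, which is verified by a case analysis in an appendix. Second, the target weights in the Lyapunov function are constructed one at a time by Schur complements. Third, LaSalle's principle is applied. The Lyapunov argument is then set up again for TVFT.

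The contribution of this paper is a proof of both main theorems of [1] that needs none of these three parts. The hypotheses are unchanged: a DST (or its multi-leader version), a feasibility condition on the formation, and a linear matrix inequality (LMI). Let $\bar a_i$ be the adaptive weight of the tree edge entering node $i$, let $\rho_i$ be its adaptation rate, and let $s_i$ be the size of the subtree rooted at $i$. We show that $\sum_i \bar a_i/(\rho_i s_i)$ is nondecreasing and that its rate of growth dominates every term of unknown sign. Targets proportional to $1/s_i$ therefore work on every tree. The whole proof consists of one completion of squares and one differentiation.

The controllers and the general form of the Lyapunov function are those of [1]. The positivity behind our only lemma is an instance of the diagonal scaling of M-matrices [6, Lemma 4], [11], [12], and we prove the quantitative form that we need directly. Using a monotone gain to dominate unknown terms is the classical idea of high-gain adaptation [13]; see [14] for a distributed version. Strict Lyapunov functions for agreement on directed trees appear in [15]. What is added here is the identification of the monotone combination for the DST adaptive law, and the resulting proof. Statement numbers and comparisons refer to the arXiv version of [1]; its revised journal version was not consulted.

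Section II fixes the setting. Section III proves the TVF theorem, and Section IV deduces the TVFT theorem. Section V contains an example, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations

We write $\mathcal I_N=\{1,\dots,N\}$ with $N\ge2$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between symmetric matrices are understood in the sense of quadratic forms. An empty sum is zero.

### B. Graph Theory

Let $\mathcal G$ be a weighted digraph on $\mathcal I_N$ without self-loops. An edge $j\to i$ has weight $a_{ij}>0$, and $j$ is then an in-neighbor of $i$. The set of in-neighbors of $i$ is $\mathcal N_i$.

A DST of $\mathcal G$ is a subgraph on all nodes in which one node, the root, has no parent, every other node $i$ has exactly one parent $p_i$, and every node can be reached from the root. Let $\mathcal C_i$ be the set of children of $i$ in the DST. Let $s_i$ be the number of nodes in the subtree rooted at $i$, including $i$ itself. Then

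$$
1\le s_i\le N,\qquad \sum_{c\in\mathcal C_i}s_c=s_i-1. \tag{1}
$$

### C. Problem Statement

The agents obey

$$
\dot x_i=Ax_i+Bu_i,\qquad i\in\mathcal I_N, \tag{2}
$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $(A,B)$ stabilizable. A formation is specified by differentiable offsets $h_i:[0,\infty)\to\mathbb R^n$. We put $d_i=x_i-h_i$.

**Definition 1 (TVF).** The agents achieve the TVF if, from all initial states, $d_i(t)-d_j(t)\to0$ as $t\to\infty$ for all $i,j\in\mathcal I_N$.

In the tracking problem, agents $1,\dots,M$ are leaders, where $1\le M<N$. They have zero input and no in-neighbors. The remaining agents form the set $\mathcal F$ of followers. Constants $\beta_l>0$ with $\sum_{l=1}^M\beta_l=1$ are given.

**Definition 2 (TVFT).** The agents achieve the TVFT if, from all initial states,

$$
\lim_{t\to\infty}\Big(x_i-h_i-\sum_{l=1}^M\beta_lx_l\Big)=0,\qquad i\in\mathcal F.
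$$

## III. DST-Based Distributed Adaptive TVF

**Assumption 1.** The digraph $\mathcal G$ contains a DST.

Fix any DST and label its root $1$. Define the errors on the tree edges by

$$
z_i=d_i-d_{p_i},\qquad i=2,\dots,N.
$$

Any two nodes are joined by a path in the tree, directions being ignored. Hence each difference $d_i-d_j$ is a signed sum of distinct $z_k$. In particular, the TVF is achieved once all $z_i$ tend to zero.

In this notation, the controller (7)–(9) of [1] reads

$$
u_i=K_0x_i+K_1d_i+K_2\sum_{j\in\mathcal N_i}\alpha_{ij}(t)(d_i-d_j), \tag{3}
$$

$$
\alpha_{ij}(t)=\begin{cases}\bar a_i(t),& i\ge2\text{ and }j=p_i,\\ a_{ij},&\text{otherwise},\end{cases} \tag{4}
$$

$$
\dot{\bar a}_i=\rho_i\Big(z_i-\sum_{c\in\mathcal C_i}z_c\Big)^T\Gamma z_i,\qquad i=2,\dots,N. \tag{5}
$$

The edge errors of [1] are the vectors $-z_i$; this change of sign does not affect (5).

### A. Technical lemma

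**Lemma 1 (Subtree inequality).** Let $y_1=0$ and let $y_2,\dots,y_N\in\mathbb R^m$ be arbitrary. Put

$$
w_i=y_i-\sum_{c\in\mathcal C_i}y_c\quad(i\in\mathcal I_N),\qquad Y=\sum_{i=2}^N\|y_i\|. \tag{6}
$$

Then

$$
\sum_{i=2}^N\frac{w_i^Ty_i}{s_i}\ \ge\ \frac{Y^2}{2N^3}. \tag{7}
$$

**Proof.** For $i\ge2$ and $c\in\mathcal C_i$, expanding $s_c\|y_c/s_c-y_i/s_i\|^2\ge0$ gives

$$
\frac{2y_c^Ty_i}{s_i}\le\frac{\|y_c\|^2}{s_c}+\frac{s_c\|y_i\|^2}{s_i^2}.
$$

Sum over all such pairs $(i,c)$. Each node occurs at most once as a child, so (1) yields

$$
\sum_{i=2}^N\sum_{c\in\mathcal C_i}\frac{2y_c^Ty_i}{s_i}\le\sum_{i=2}^N\Big(\frac1{s_i}+\frac{s_i-1}{s_i^2}\Big)\|y_i\|^2 .
$$

Subtracting both sides from $2\sum_{i\ge2}\|y_i\|^2/s_i$, we obtain

$$
2\sum_{i=2}^N\frac{w_i^Ty_i}{s_i}\ge\sum_{i=2}^N\frac{\|y_i\|^2}{s_i^2}\ge\frac{Y^2}{N^3}.
$$

The last step uses $s_i\le N$ and the Cauchy–Schwarz inequality. ∎

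### B. Main result

The gains are chosen as in [1], following Algorithm 1.

---

**Algorithm 1: TVF controller design**

1. Find $K_0$ such that the signals $g_i=(A+BK_0)h_i-\dot h_i$ satisfy the feasibility condition
$$
g_i(t)=g_{p_i}(t),\qquad i=2,\dots,N,\quad t\ge0. \tag{8}
$$
If there is no such $K_0$, stop.

2. Choose $K_1$ and put $F=A+BK_0+BK_1$. Find $\eta>0$, $\theta>0$ and $P>0$ with
$$
FP+PF^T-\eta BB^T+\theta P\le0. \tag{9}
$$

3. Put $K_2=-B^TP^{-1}$ and $\Gamma=P^{-1}BB^TP^{-1}$, and take any $\rho_i>0$.

---

**Theorem 1 (TVF; Theorem 1 of [1]).** Let Assumption 1 hold, and let the gains be given by Algorithm 1, so that (8) and (9) hold. Then, for all initial states and all real initial weights $\bar a_i(0)$, the solution of (2)–(5) exists on $[0,\infty)$ and the TVF is achieved. Moreover, each $\bar a_i(t)$ has a finite limit.

**Proof.** The closed-loop vector field is polynomial in the states and weights and continuous in $t$. It therefore has a unique maximal solution, defined on some interval $[0,T)$.

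*Step 1: Error dynamics.* Put $y_1=0$ and $y_i=B^TP^{-1}z_i$ for $i\ge2$, and define $w_i$ and $Y$ by (6). The adaptive law (5) becomes

$$
\dot{\bar a}_i=\rho_i\,w_i^Ty_i. \tag{10}
$$

Let $f_i=\sum_{j\in\mathcal N_i}\alpha_{ij}B^TP^{-1}(d_i-d_j)$. By (2) and (3), $\dot d_i=Fd_i+g_i-Bf_i$. Hence (8) gives

$$
\dot z_i=Fz_i-B(f_i-f_{p_i}),\qquad i\ge2. \tag{11}
$$

Write $f_1=r_1$ and $f_i=\bar a_iy_i+r_i$ for $i\ge2$, where $r_i$ collects the edges outside the tree. Each $B^TP^{-1}(d_i-d_j)$ is a signed sum of distinct $y_k$, so its norm is at most $Y$. Each $y_k$ occurs only in $w_k$ and $w_{p_k}$. With $\Delta=\max_i\sum_{j\in\mathcal N_i}a_{ij}$, it follows that

$$
\|r_i\|\le\Delta Y,\qquad\sum_{i=1}^N\|w_i\|\le2Y. \tag{12}
$$

*Step 2: Lyapunov function.* Let $\kappa=(\eta+4\Delta)N^3$ and

$$
W=\frac12\sum_{i=2}^Nz_i^TP^{-1}z_i,\qquad
V=W+\sum_{i=2}^N\frac1{2\rho_i}\Big(\bar a_i-\frac{\kappa}{s_i}\Big)^2. \tag{13}
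$$

Multiplying (9) by $P^{-1}$ on both sides shows that

$$
2z_i^TP^{-1}Fz_i\le\eta\|y_i\|^2-\theta z_i^TP^{-1}z_i .
$$

Together with (11) and $\sum_i\|y_i\|^2\le Y^2$, this gives

$$
\dot W\le-\theta W+\frac\eta2Y^2-\sum_{i=2}^Ny_i^T(f_i-f_{p_i}).
$$

In the last sum, the coefficient of $f_i$ is $w_i^T$. Hence, by (12),

$$
\sum_{i=2}^Ny_i^T(f_i-f_{p_i})=\sum_{i=1}^Nw_i^Tf_i\ge\sum_{i=2}^N\bar a_i\,w_i^Ty_i-2\Delta Y^2 .
$$

By (10), the second term of $V$ has derivative $\sum_{i\ge2}(\bar a_i-\kappa/s_i)\,w_i^Ty_i$. The terms containing $\bar a_i$ cancel, and Lemma 1 gives

$$
\dot V\le-\theta W+\frac{\eta+4\Delta}{2}\,Y^2-\kappa\sum_{i=2}^N\frac{w_i^Ty_i}{s_i}\le-\theta W. \tag{14}
$$

*Step 3: Convergence.* By (14), the weights are bounded on $[0,T)$. The states thus solve a linear equation with bounded coefficients and a forcing term continuous on $[0,\infty)$. They cannot escape in finite time, so $T=\infty$.

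Since $V\ge0$, (14) shows that $V$ converges and that $W$ is integrable on $[0,\infty)$. By (5), $|\dot{\bar a}_i|$ is at most a constant multiple of $W$, so each $\bar a_i$ converges. Then $W$ converges by (13), and its limit is zero because it is integrable. Thus $z_i\to0$ for every $i$, and the TVF is achieved. ∎

**Remark 1.** By (7) and (10), the quantity $H=\sum_{i\ge2}\bar a_i/(\rho_is_i)$ satisfies $\dot H\ge Y^2/(2N^3)$. It plays the role of the single increasing gain in high-gain adaptation [13]. Up to an additive constant, $V$ equals $W+\sum_i\bar a_i^2/(2\rho_i)-\kappa H$. The numbers $s_i$, $\Delta$ and $\kappa$ occur only in the analysis, and the agents do not need them.

**Remark 2.** Let $L$ be the Laplacian of the tree with unit weights, with the row and column of the root deleted. By (1), the vector $(L^T)^{-1}\mathbf 1$ has entries $s_i$. After the substitution $y_i=s_iv_i$, positive definiteness of the left side of (7) is therefore the statement of [6, Lemma 4] for $L$. That scaling is applied here to the adaptive law on the tree alone. The rest of the digraph enters only through the triangle inequality (12), which is why the matrix identity of [1, Lemma 2] is unnecessary.

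**Remark 3.** Since the targets $\kappa/s_i$ are explicit, (14) gives computable bounds:

$$
\int_0^\infty W\,dt\le\frac{V(0)}{\theta},\qquad
\Big|\bar a_i(t)-\frac{\kappa}{s_i}\Big|\le\sqrt{2\rho_iV(0)} .
$$

The proof also applies when the weights outside the tree are bounded, piecewise continuous functions of time, of either sign. It suffices to take $\Delta=\sup_t\max_i\sum_j|a_{ij}(t)|$.

## IV. DST-Based Distributed Adaptive TVFT

Following [3], call a follower *well-informed* if every leader is an in-neighbor of it, and *uninformed* if no leader is. The connectivity hypothesis of [1] is the following.

**Assumption 2.** Every follower is well-informed or uninformed, and every uninformed follower can be reached by a directed path from a well-informed one.

### A. Auxiliary system and control law

As in [1], merge the leaders into one node, labeled $0$ here, with

$$
x_0=\sum_{l=1}^M\beta_lx_l,\qquad h_0\equiv0,\qquad d_0=x_0 .
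$$

Then $\dot x_0=Ax_0$. Let $\mathcal G'$ be the digraph on $\{0\}\cup\mathcal F$ consisting of the edges of $\mathcal G$ between followers and an edge $0\to i$ for each well-informed follower $i$. Its weights are arbitrary positive numbers, and $\mathcal N_i'$ denotes its in-neighbor sets.

No path starting at a follower can visit a leader, because leaders have no in-neighbors. Under Assumption 2, every node of $\mathcal G'$ can therefore be reached from $0$. Fix any DST of $\mathcal G'$ rooted at $0$. Up to the labeling of the nodes, the controller (32)–(35) of [1] is

$$
u_i=K_0h_i+K_2\sum_{j\in\mathcal N_i'}\alpha_{ij}(t)(d_i-d_j),\qquad i\in\mathcal F, \tag{15}
$$

where the weights follow (4)–(5) on $\mathcal G'$ and this DST.

### B. Main result

---

**Algorithm 2: TVFT controller design**

1. Find $K_0$ such that
$$
(A+BK_0)h_i(t)-\dot h_i(t)=0,\qquad i\in\mathcal F,\quad t\ge0. \tag{16}
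$$
If there is no such $K_0$, stop.

2. Find $\eta>0$, $\theta>0$ and $P>0$ with
$$
AP+PA^T-\eta BB^T+\theta P\le0. \tag{17}
$$

3. Choose $K_2$, $\Gamma$ and $\rho_i$ as in Algorithm 1.

---

**Theorem 2 (TVFT; Theorem 2 of [1]).** Let Assumption 2 hold, and let the gains be given by Algorithm 2, so that (16) and (17) hold. Then, for all initial states and all real initial weights, the closed-loop solution under (15) exists on $[0,\infty)$ and the TVFT is achieved. Moreover, each adaptive weight has a finite limit.

**Proof.** Apply Theorem 1 to $\mathcal G'$ with $K_1=-K_0$, a choice noted for one leader in [1, Remark 7]. Since $K_0x_i+K_1d_i=K_0h_i$, the controller (3) equals (15) at each follower. At node $0$ it gives $u_0=0$, in agreement with $\dot x_0=Ax_0$. We have $F=A$, so (9) is (17). All $g_i$ vanish by (16) and $h_0\equiv0$, so (8) holds. Theorem 1 now gives global existence, convergence of the weights, and $d_i-d_0\to0$ for $i\in\mathcal F$. The last statement is Definition 2. ∎

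**Corollary 1 (One leader; Corollary 1 of [1]).** Let $M=1$, let $\mathcal G$ have a DST rooted at the leader, and let the gains be given by Algorithm 2. Then (15), applied on $\mathcal G$ with $d_1=x_1$, achieves $x_i-h_i-x_1\to0$ for $i=2,\dots,N$.

**Proof.** With one leader, every follower is well-informed or uninformed. The DST supplies the paths required by Assumption 2, and one can take $\mathcal G'=\mathcal G$ in Theorem 2. ∎

## V. Numerical Example

The following exact computation shows why the factors $1/s_i$ are used.

**Example 1.** Let $\mathcal G$ be the tree with $N=7$ and edges $1\to2$ and $2\to c$ for $c=3,\dots,7$. Then $s_2=6$ and $s_c=1$. Take scalar agents with $A=0$ and $B=1$, together with $h_i\equiv0$, $K_0=K_1=0$ and $P=\eta=\theta=\rho_i=1$. Conditions (8) and (9) hold.

At the state $z_2=2$, $z_3=\dots=z_7=1$, the law (5) gives $\dot{\bar a}_2=-6$ and $\dot{\bar a}_c=1$. Hence

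$$
\sum_{i=2}^7\dot{\bar a}_i=-1,\qquad\sum_{i=2}^7\frac{\dot{\bar a}_i}{s_i}=4 .
$$

Both $\bar a_2$ and the plain sum of the weights are decreasing, while $H$ is increasing.

If the targets $\kappa/s_i$ in (13) are replaced by constants $\phi_i$, then in this example $\dot V=-\sum_i\phi_i\dot{\bar a}_i$. A common target $\phi>0$ gives $\dot V=\phi>0$ at the state above, however large $\phi$ is. The targets $\kappa/s_i$ give $\dot V=-4\kappa$.

## VI. Conclusions

The TVF and TVFT theorems of [1] have been proved under their original connectivity, feasibility and LMI hypotheses from a single elementary inequality on trees. The inequality exhibits a monotone combination of the adaptive weights and gives the Lyapunov function in closed form. It involves only the tree and not the agent dynamics, so it may also shorten the analysis of other DST-based adaptive schemes.
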